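# The Exact Worst-case Efficiency of Truthful, Individually Rational and Budget Balanced Ridesharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridesharing service should reward honest reports, leave nobody worse off than in a taxi, and run without a subsidy. We determine how much efficiency these requirements cost in the model of Iwase, Stein and Gerding, where taxi fares are public and values of time are private. Let $R$ be the ratio of the taxi fare to the fuel cost per seat, and let $r=\min\{R,e\}$. With autonomous vehicles, the best possible worst-case approximation of the social cost is exactly $r/(r-\ln r)\le e/(e-1)\approx1.58$. A deterministic mechanism attains this on every directed network, and randomized or Bayesian mechanisms cannot improve on it. When vehicles must be driven by riders, the best ratio is $R$, the ratio of sending everyone by taxi.

Like VCG, the optimal mechanism solves routing problems exactly. For autonomous vehicles and fixed cost parameters, we also reach its ratio up to any $\varepsilon>0$ in polynomial time in two settings. The first is planar networks with bounded degree, horizon and capacity. The second is arbitrary networks with independent finite priors, where the guarantees are Bayesian and the benchmark is any given routing heuristic.

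## 1 Introduction

Sharing a vehicle saves money but costs time, and only the riders know what their time is worth. An operator must learn these values in order to plan good routes. This calls for a mechanism that is dominant-strategy incentive compatible (DSIC), individually rational (IR) and weakly budget balanced (BB, meaning that payments cover costs). These properties generally conflict with optimal allocation [Myerson and Satterthwaite, 1983], so the question is how much efficiency has to be given up.

Two lines of work bear on this question. The first designs mechanisms for ridesharing. Kamar and Horvitz [2009] and Zhao et al. [2014] study the deficit of Vickrey–Clarke–Groves (VCG) payments, and the latter control it with reserve prices. Kleiner et al. [2011] use auctions for rides with one passenger. Iwase et al. [2021] formulate a general model with vehicle switching and with autonomous or non-autonomous vehicles. They propose a budget balanced variant of VCG (BVCG) and a polynomial-time greedy mechanism (GARS-NIR). Both perform well in their experiments, and they leave theoretical efficiency bounds as an open problem.

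The second line is cost sharing [Moulin and Shenker, 2001; Roughgarden and Sundararajan, 2009]. There, covering costs can increase the social cost by a factor logarithmic in the number of agents [Dobzinski et al., 2008]. General constructions with logarithmic loss are due to Georgiou and Swamy [2012] and, in the Bayesian setting, to Fu et al. [2013]. Closest to our method are Blumrosen and Dobzinski [2014] and Dobzinski and Ovadia [2017], who add a report-independent term to the VCG objective so that payments cover costs. The latter obtain a logarithmic ratio for subadditive costs. In this literature, however, the loss of an unserved agent is private. In ridesharing it is a public taxi fare, so the logarithmic lower bound does not apply.

Neither line therefore says what the best ridesharing mechanism achieves. We answer this exactly. Let $R$ be the taxi fare divided by the fuel cost per seat, over the same distance, and put
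$$r=\min\{R,e\},\qquad \rho^*=\frac{r}{r-\ln r}\le\frac{e}{e-1}.$$
Our contributions are as follows.

- We show that GARS-NIR and BVCG have worst-case ratio at least $R$, which is no better than sending everyone by taxi.
- For autonomous vehicles, we give a deterministic DSIC, IR and BB mechanism with ratio $\rho^*$ on every network and for every horizon. It uses exact optimization and chooses a minimum fare together with the routes. We prove that $\rho^*$ is optimal for every capacity and all prices, even among randomized Bayesian mechanisms.
- For non-autonomous vehicles, we prove that the optimal ratio is $R$. If each group of riders has at most $k$ drivers, ratio $k+1$ is achievable against the best such allocation. No deterministic mechanism does better for all prices.
- For autonomous vehicles and fixed cost parameters, we obtain ratio $\rho^*+\varepsilon$ in polynomial time on planar networks with bounded degree, horizon and capacity. Given independent finite priors, we also turn any routing heuristic, on any network, into a Bayesian mechanism that loses a factor of at most $\rho^*+\varepsilon$.

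For example, with four seats and the prices that Iwase et al. estimate for London, $R=24$. The best guarantee is then about 1.58 with autonomous vehicles and 24 without them.

Section 2 presents the model and Section 3 analyses the existing mechanisms. Sections 4 and 5 treat autonomous and non-autonomous vehicles, Section 6 addresses computation, and Section 7 concludes. The longer proofs are in Appendix B.

## 2 The Model

We recall the model of Iwase et al. [2021] and then define the efficiency measure.

### 2.1 The Ridesharing (RS) Problem

There are $N\ge1$ riders, $K$ vehicles of capacity $w$ with given initial locations, and a directed road network. In each of $T$ time steps, a rider or vehicle either waits or traverses one edge. Rider $i$ has origin $o_i$ and destination $d_i$, at distance $T_i^0\in\{1,\dots,T\}$.

An *allocation* $\pi$ specifies a set $S(\pi)$ of *served* riders, together with routes for them and for the vehicles. A served rider moves only inside a vehicle, may switch vehicles, and completes her trip at a time $T_i(\pi)\le T$. A vehicle carries at most $w$ riders. An *autonomous* vehicle may move empty, while a *non-autonomous* vehicle needs a rider on board whenever it moves. Every unserved rider takes a taxi and has $T_i(\pi)=T_i^0$. The *delay* of rider $i$ is $\hat T_i(\pi)=T_i(\pi)-T_i^0\ge0$.

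Fuel costs $\beta>0$ per edge and taxi labour costs $\alpha\ge0$ per edge. Hence rider $i$'s taxi fare is $p_i=(\alpha+\beta)T_i^0$, and $R=w(\alpha+\beta)/\beta$. Her value of time is $\gamma_i\in[0,\gamma_{\max}]$, where $\gamma_{\max}>0$. Let $F(\pi)$ be the fuel cost of the $K$ vehicles, and write
$$\bar P=\sum_i p_i,\qquad P(\pi)=\sum_{i\in S(\pi)}p_i,\qquad D(\pi)=\sum_i\gamma_i\hat T_i(\pi).$$
The *social cost* is
$$C(\pi)=\bar P-P(\pi)+D(\pi)+F(\pi)+\sum_i\gamma_iT_i^0, \tag{1}$$
and OPT denotes its minimum. We write $\pi_0$ for the allocation in which everyone takes a taxi and no vehicle moves.

A served rider traverses at least $T_i^0$ edges, and each vehicle move carries at most $w$ riders. Therefore
$$P(\pi)\le R\,F(\pi),\qquad\text{and so}\qquad \bar P\le C(\pi_0)\le R\cdot\mathrm{OPT}. \tag{2}$$

As an example, a *road instance of length $\ell$* has the network $0\to1\to\dots\to\ell$, one vehicle at vertex 0, and $T=\ell$. A served rider with origin $j$ has delay at least $j$, with equality if the vehicle never waits.

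### 2.2 Mechanism Design Formulation

Only the *type* $\gamma_i$ is private. A mechanism maps reported types to an allocation $\pi$ and payments $x_i$. Rider $i$'s *gain* over taking a taxi is
$$U_i=p_i\mathbf 1[i\in S(\pi)]-\gamma_i\hat T_i(\pi)-x_i .$$
The mechanism is DSIC if truthful reporting maximizes $U_i$ whatever the others report. It is IR if a truthful rider always has $U_i\ge0$. It is BB if $\sum_ix_i\ge F(\pi)$ always holds, or equivalently
$$\sum_iU_i\le P(\pi)-D(\pi)-F(\pi)=C(\pi_0)-C(\pi). \tag{3}$$
Its *ratio*, for given $w,\alpha,\beta,\gamma_{\max}$, is the supremum of $C(\pi)/\mathrm{OPT}$ over instances and type profiles.

We also use two relaxations. For a *randomized* mechanism, gains, payments and costs are replaced by their expectations over its coins. Given an independent prior on types, a *Bayesian mechanism* is a possibly randomized mechanism with the following properties when the others report truthfully:

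- truthful reporting maximizes each type's expected gain;
- this expected gain is non-negative;
- expected total payments cover the expected fuel cost.

In these relaxations any rider may be charged. In our deterministic mechanisms, taxi riders pay the operator nothing.

## 3 The Existing Mechanisms

We first show that the known mechanisms have no guarantee beyond the trivial one.

**Proposition 1.** *Every IR and BB mechanism has ratio at most $R$. With autonomous vehicles, GARS-NIR and BVCG have ratio at least $R$.*

*Proof.* IR and (3) give $C(\pi)\le C(\pi_0)$, so the first claim follows from (2).

For the second, take a road instance of length $\ell$ with $w$ riders from $j$ to $j+1$ for every $j<\ell$. All types are 0 and all fares are $p=\alpha+\beta$. Then $\mathrm{OPT}\le\beta\ell$ and $\bar P=R\beta\ell$.

GARS-NIR keeps a rider only if her delay, when she reports 0 and is served, is at most $(p-x_i^0)/\gamma_{\max}$. Here $x_i^0\ge0$ is her base payment. So it serves only origins $j\le p/\gamma_{\max}$.

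BVCG minimizes the social cost plus, for each served rider, the whole fuel cost of the vehicles she uses. Moving a rider with origin $j$ to a taxi lowers this objective by at least $\beta(j+1)-p$. So it serves only origins $j<p/\beta$.

Both mechanisms therefore cost at least $R\beta\ell-O(1)$ as $\ell\to\infty$. ∎

## 4 Autonomous Vehicles

VCG runs a deficit because a rider who fills an empty seat pays nothing. We first modify it so that every served rider pays at least a fraction of her taxi fare. We then let the mechanism choose this fraction, and finally prove that the result is optimal.

### 4.1 VCG with a Minimum Fare

A *tariff* is a pair $(\theta,\lambda)\in[0,1]^2$, where $\theta$ is the minimum fare as a fraction of the taxi fare and $\lambda$ is a weight on fuel. A *menu* $\mathcal L$ is a non-empty compact set of tariffs. A *range* $\Pi'$ is a set of feasible allocations that contains $\pi_0$. Both are fixed before the reports arrive. Define the *score*
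$$W(\pi,\theta,\lambda)=(1-\theta)P(\pi)-D(\pi)-\lambda F(\pi).$$

> **Algorithm 1: Floating-fare VCG (FVCG).**
> 1. Using the reported types, choose $(\pi,\theta,\lambda)\in\Pi'\times\mathcal L$ with maximum score $W^*$. If $W^*=0$, take $\pi=\pi_0$.
> 2. For each rider $i$, compute the maximum score $W^*_{-i}$ subject to $i$ taking a taxi.
> 3. Return $\pi$ and the payments $x_i=p_i\mathbf 1[i\in S(\pi)]-\gamma_i\hat T_i(\pi)-(W^*-W^*_{-i})$.

Let $\pi-i$ be obtained from $\pi$ by moving $i$ to a taxi and keeping all other routes. A range is *closed* if it contains $\pi-i$ whenever it contains $\pi$. With autonomous vehicles, the set of all feasible allocations is closed.

**Lemma 1.** *For every range and menu, FVCG is DSIC and IR, and taxi riders pay nothing. If $i$ is served and $\pi-i\in\Pi'$, then $x_i\ge\theta p_i$.*

*Proof.* Whatever $i$ reports, her gain is the score of the chosen triple, evaluated at her true type and the others' reports, minus $W^*_{-i}$. The latter does not depend on her report, and truthful reporting maximizes the former. Her gain is then $W^*-W^*_{-i}\ge0$.

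If she takes a taxi, then $W^*_{-i}=W^*$ and $x_i=0$. If she is served and $\pi-i\in\Pi'$, then
$$W^*_{-i}\ge W(\pi-i,\theta,\lambda)=W^*-(1-\theta)p_i+\gamma_i\hat T_i(\pi),$$
which gives $x_i\ge\theta p_i$. ∎

### 4.2 Design of the Menu

We let the mechanism trade a higher minimum fare for a lower weight on fuel. The exchange rate is set so that this trade raises the score exactly when the current fare fails to cover the fuel. For integers $m\ge1$, define
$$\mathcal L_m=\{((1+1/m)^{-j},\,j/m): j=0,\dots,m\},\qquad \mathcal L_\infty=\{(e^{-\lambda},\lambda):0\le\lambda\le1\}.$$
For finite or infinite $m$, let
$$\kappa_m=\min_{(\theta,\lambda)\in\mathcal L_m}\Big(\theta-\frac{1-\lambda}{R}\Big),\qquad \rho_m=\frac1{1-\kappa_m}.$$
Every tariff in these menus has $\theta\ge e^{-\lambda}\ge1-\lambda$. The smallest $\theta$ occurs at $\lambda=1$ and is at most $1/2$. Hence every tariff in $\mathcal L_m$ satisfies
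$$1-\lambda\le\theta\qquad\text{and}\qquad 0\le\kappa_m\le\min\{\theta,1/2\}. \tag{4}$$

**Lemma 2.** *With menu $\mathcal L_m$ and any range $\Pi'$, the chosen triple satisfies (i) $F(\pi)\le\theta P(\pi)$ and (ii) $C(\pi)\le\rho_mC(\pi')$ for every $\pi'\in\Pi'$.*

*Proof.* Write $P=P(\pi)$, $F=F(\pi)$ and $\kappa=\kappa_m$.

(i) If $W^*=0$, then $P=F=0$. Otherwise $\lambda>0$, because the tariff $(1,0)$ never gives a positive score. The chosen tariff minimizes $\theta P+\lambda F$ over the menu. For finite $m$, replacing $j$ by $j-1$ changes this quantity by $(\theta P-F)/m$, which must be non-negative. For $m=\infty$, its derivative in $\lambda$ is $F-\theta P$, which must be non-positive.

(ii) For every allocation $\sigma$ and tariff $(\theta',\lambda')$,
$$W(\sigma,\theta',\lambda')=C(\pi_0)-C(\sigma)-\big[\theta'P(\sigma)-(1-\lambda')F(\sigma)\big].$$
For the chosen triple, (4) and (i) show that the bracket is at least $\theta(P-F)\ge\kappa(P-F)$. For $\pi'$ with the tariff that defines $\kappa$, (2) shows that the bracket is at most $\kappa P(\pi')\le\kappa\bar P$. Since the chosen triple has the larger score,
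$$C(\pi)\le C(\pi')+\kappa(\bar P-P+F)\le C(\pi')+\kappa\,C(\pi),$$
where the last step uses (1). ∎

The two lemmas give our main upper bound.

**Theorem 1.** *Assume autonomous vehicles and let the range contain all feasible allocations. On every network and for every horizon, FVCG with menu $\mathcal L_\infty$ is DSIC, IR and BB and has ratio at most $\rho^*$. With menu $\mathcal L_m$ it has the same three properties and ratio at most $\rho_m\le\rho^*+6/m$.*

*Proof.* Lemmas 1 and 2 give DSIC, IR, the ratio $\rho_m$, and $\sum_ix_i\ge\theta P(\pi)\ge F(\pi)$.

The convex function $e^{-\lambda}-(1-\lambda)/R$ is minimized on $[0,1]$ at $\lambda=\ln r$, with value $(\ln r)/r$. Thus $\rho_\infty=\rho^*$.

For finite $m$, take $j=\lceil m\ln r\rceil$. Since $\ln(1+1/m)\ge 1/m-1/(2m^2)$, we have $(1+1/m)^{-j}\le e^{-j/m}+1/(2m)$. Hence $\kappa_m\le\kappa_\infty+3/(2m)$. Finally, $1/(1-\kappa)$ has slope at most 4 on $[0,1/2]$. ∎

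For one tariff with $\theta<1$, maximizing the score is an RS problem with rescaled taxi fares and fuel price. So FVCG with menu $\mathcal L_m$ solves $m(N+1)$ such problems, where VCG solves $N+1$.

The argument uses very little about roads or types, so it also covers private deadlines, a private dislike of transfers, and fixed costs of vehicles.

**Corollary 1.** *Consider any finite set of outcomes, each with a set of served agents and a public cost $F\ge0$. Suppose that:*

- *an unserved agent bears a public cost $p_i\ge0$, and a served agent bears a private cost $h_i(\pi)\ge0$;*
- *serving nobody is possible at $F=0$;*
- *any agent can be removed without increasing $F$ or the cost of another agent.*

*Then some deterministic DSIC, IR and BB mechanism approximates the minimum total cost within $e/(e-1)$.*

*Proof.* Replace $\gamma_i\hat T_i(\pi)$ by $h_i(\pi)\mathbf 1[i\in S(\pi)]$ and use $\mathcal L_\infty$. The lower bound on $W^*_{-i}$ in Lemma 1 still holds. In Lemma 2, compare with the tariff $(1/e,1)$ and take $\kappa=1/e$, so that (2) is not needed. ∎

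### 4.3 A Matching Lower Bound

The ratio $\rho^*$ cannot be improved, even under much weaker requirements.

**Theorem 2.** *Assume autonomous vehicles. For all $w,\alpha,\beta,\gamma_{\max}$ and $\varepsilon>0$, there are a road instance and an independent prior with finite support on which every Bayesian mechanism has $\mathbb E[C(\pi)]\ge(\rho^*-\varepsilon)\,\mathbb E[\mathrm{OPT}]$. In particular, every deterministic or randomized DSIC, IR and BB mechanism has ratio at least $\rho^*$.*

The proof adapts the equal-revenue prior that Dobzinski et al. [2008] use for a public good. We spread riders along the road so that driving to its end saves social cost, while the revenue obtainable per edge is just below the fuel cost. The vehicle must then stop near its start.

## 5 Non-autonomous Vehicles

Without autonomy, removing a driver can strand her passengers, and the minimum fare of Lemma 1 is lost. Each indispensable rider can claim a share of the savings of the whole ride. This effect is familiar from bargaining with many agents [Mailath and Postlewaite, 1990], and we use it in the following form.

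**Lemma 3.** *Consider a possibly randomized DSIC, IR and BB mechanism, and types $g_1,\dots,g_N$. Let $\pi^i$ be the allocation when $i$ reports $g_i$ and all others report 0. Then $\sum_ig_i\,\mathbb E[\hat T_i(\pi^i)]\le\bar P$.*

*Proof.* Let all true types be 0. By reporting $g_i$, rider $i$ obtains the expected gain of type $g_i$ plus $g_i\mathbb E[\hat T_i(\pi^i)]$. The former is non-negative by IR. So DSIC gives $\mathbb E[U_i]\ge g_i\mathbb E[\hat T_i(\pi^i)]$, and (3) bounds the sum of these gains by $\bar P$. ∎

### 5.1 Unrestricted Driving

**Theorem 3.** *With non-autonomous vehicles, for all $w,\alpha,\beta,\gamma_{\max}$, every deterministic or randomized DSIC, IR and BB mechanism has ratio exactly $R$.*

*Proof.* The upper bound is Proposition 1, whose proof also holds in expectation. Suppose the ratio is $\rho<R$. Put $g=\gamma_{\max}$ and fix an integer $c$ so large that
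$$z:=1-\frac{\rho(\beta c+\beta+g)}{R\beta c}>0 .$$
Take a road instance of length $n+cn$. For $j=1,\dots,n$, rider $j$ travels from $j-1$ to $j$. In addition, $w$ long-distance riders travel from $n$ to $n+cn$. Only rider $j$ can traverse the edge $(j-1,j)$. So serving any long-distance rider requires serving all of $1,\dots,n$.

Let rider $j\le n$ have type $g$ and all others type 0. Then $\mathrm{OPT}\le(\beta c+\beta+g)n$, while serving no long-distance rider costs at least $R\beta cn$. Hence the mechanism serves a long-distance rider with probability at least $z$, and $\mathbb E[\hat T_j(\pi^j)]\ge z(j-1)$. Lemma 3 gives
$$gz\,n(n-1)/2\le\bar P=(\alpha+\beta)(1+wc)\,n,$$
which fails for large $n$. ∎

### 5.2 Few Drivers per Ride

The preceding instance uses a long relay of drivers. Limiting such relays restores a guarantee that is independent of prices.

An allocation is a *$k$-driver allocation* if its served riders and moving vehicles can be partitioned into groups with two properties:

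- riders use only vehicles of their own group;
- each group designates at most $k$ of its riders as *drivers*, and each of its vehicles has a driver on board whenever it moves.

Ordinary carpooling is the case $k=1$, and $k=N$ is no restriction.

**Theorem 4.** *Assume non-autonomous vehicles, let $k\ge1$, and measure ratios against the best $k$-driver allocation.*

*(a) Let $\nu=\min\{k+1,N\}$. FVCG on the range of $k$-driver allocations, with the single tariff $(1-1/\nu,1)$, is DSIC, IR and BB and has ratio at most $\nu$.*

*(b) For every $\rho<k+1$, there is an instance with $k+1$ riders, one vehicle of capacity 2 and sufficiently large $\alpha/\beta$ on which no deterministic DSIC, IR and BB mechanism guarantees ratio $\rho$.*

Intuitively, a saved taxi fare can be claimed by at most $k+1$ people: the rider herself and her drivers. Over all prices, the optimal deterministic ratio is thus exactly 2 for carpooling, and exactly $N$ for $N$ riders with unrestricted driving.

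## 6 Scalability

On arbitrary networks, no polynomial-time algorithm has a constant ratio independent of prices unless P = NP, even when incentives are ignored (Appendix A). To get such a constant efficiently, one must restrict the instances or change the benchmark. We do each in turn.

### 6.1 Dominant Strategies

Lemmas 1 and 2 apply to every closed range. It therefore suffices to find a closed range that contains a near-optimal allocation and allows fast exact optimization.

**Theorem 5.** *Fix $w,\alpha,\beta$, the horizon $T$, a degree bound $\Delta$ and $\varepsilon>0$. For autonomous vehicles on planar networks of maximum degree $\Delta$, there is a deterministic DSIC, IR and BB mechanism with ratio at most $\rho^*+\varepsilon$. Its running time is polynomial in $N$, $K$, the size of the network and the length of the reports.*

The range cuts the network into small districts, using only the public fares. The running time grows very quickly with the fixed parameters. For carpooling with one passenger per car, no restriction on the network is needed.

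**Corollary 2.** *Suppose that each vehicle has its own owner among the riders, starts at her origin, moves only with her on board, and serves at most one other rider. On every network, some deterministic polynomial-time DSIC, IR and BB mechanism has ratio 2 against the best such allocation. No deterministic mechanism with these three properties does better for all prices.*

### 6.2 Arbitrary Routing Heuristics

On large networks, operators plan routes with heuristics. Given a prior, any heuristic can be made truthful and self-financing in the Bayesian sense, with the same loss as in Theorem 1.

**Theorem 6.** *Fix $\alpha,\beta,\gamma_{\max}$. Assume autonomous vehicles and an explicitly given independent prior with finite support. Let $\mathcal A$ be any algorithm that maps type profiles to feasible allocations. For $\varepsilon,\delta\in(0,1)$, a randomized procedure constructs, with probability at least $1-\delta$, a Bayesian mechanism with*
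$$\mathbb E[C(\pi)]\le(\rho^*+\varepsilon)\,\mathbb E[C(\mathcal A(\gamma))].$$
*The procedure and the mechanism run in time polynomial in the input size, $T$, $1/\varepsilon$, $\log(1/\delta)$ and the running time of $\mathcal A$.*

By Theorem 2, the factor $\rho^*$ is optimal. The proof runs $\mathcal A$ on surrogate types, following Hartline and Lucier [2010], Bei and Huang [2011] and Hartline et al. [2011]. Fu et al. [2013] add reserve prices to such a reduction and lose a logarithmic factor. Here the menu of Section 4.2 selects the reserve.

## 7 Conclusions

We have determined the best worst-case efficiency of DSIC, IR and BB ridesharing mechanisms.

| Vehicles | Optimal ratio | Scope of the lower bound |
|---|---|---|
| Autonomous | $\rho^*\le e/(e-1)$ | all prices; randomized and Bayesian |
| Non-autonomous | $R$ | all prices; randomized |
| At most $k$ drivers per group | $k+1$ | worst-case prices; deterministic |

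With autonomous vehicles, a public outside option limits the loss to a small constant. With unrestricted human driving, no mechanism improves on taxis in the worst case.

Our polynomial-time results need either restricted instances or a prior. It remains open whether every approximation algorithm for the RS problem can be converted into a DSIC, IR and BB mechanism with constant loss. Our mechanisms may also run a surplus, and we have not studied how much of it can be returned to riders.

## Ethical Impact

FVCG needs no subsidy and never leaves a truthful rider worse off than in a taxi. However, its minimum fare may exclude riders whom it would be efficient to serve, and riders who can pay more for their time tend to travel faster. Our comparison of autonomous and human driving concerns worst-case incentives only, and says nothing about safety or employment.

## Appendix A: Hardness of Approximation

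**Proposition 2.** *For every constant $\rho\ge1$, it is NP-hard to approximate the autonomous RS problem within $\rho$ when $\alpha$ is part of the input.*

*Proof.* Take a directed graph with $n$ vertices and a start vertex $s$. Replace each vertex $v$ by an edge $v^-\to v^+$, with one rider of type 0 travelling along it. Replace each original edge $(u,v)$ by $u^+\to v^-$. Place one vehicle at $s^-$, and set $T=2n-1$, $\beta=1$ and $\alpha=2\rho n$.

All riders can be served exactly when the original graph has a Hamiltonian path from $s$. In that case $\mathrm{OPT}<2n$, and otherwise $\mathrm{OPT}>2\rho n$. ∎

## Appendix B: Remaining Proofs

### Proof of Theorem 2

**The instance.** Let $p=\alpha+\beta$, $\mu=r\beta/p\le w$ and $j_0=\lceil p/\gamma_{\max}\rceil$. Take a road instance of length $L+1$. For $j_0\le j\le L$, let $\lfloor\mu j\rfloor-\lfloor\mu(j-1)\rfloor\le w$ riders travel from $j$ to $j+1$. At most $\mu j$ riders have origin at most $j$, and $N=\mu L-O(1)$.

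Fix $a\in(0,1/r)$ and an integer $n\ge1$, and put $b_t=a^{t/n}$ for $t=0,\dots,n$. Draw independent values $v_i\in\{b_0,\dots,b_n\}$ with $\Pr[v_i\ge b_t]=a/b_t$. Set $\gamma_i=p(1-v_i)/o_i\le\gamma_{\max}$. The probabilities $f_t=\Pr[v_i=b_t]$ satisfy
$$f_0=a,\qquad f_tb_t=(b_{t-1}-b_t)\Pr[v_i\ge b_{t-1}]=a(1-a^{1/n})\quad(t\ge1). \tag{5}$$
Asymptotic notation below refers to $L\to\infty$ with $a$ and $n$ fixed.

**Revenue.** Fix a Bayesian mechanism and a rider $i$. Conditional on $v_i=b_t$, let $q_t$ be her probability of being served, $y_t$ her expected delay divided by $o_i$, and $X_t$ her expected payment. A served rider has delay at least $o_i$, so $y_t\ge q_t$. Her expected gain is
$$G_t=pq_t-p(1-b_t)y_t-X_t.$$
Truthfulness gives $G_{t-1}\ge G_t+p(b_{t-1}-b_t)y_t$, and $G_n\ge0$. Therefore
$$X_t\le p\,b_tq_t-p\sum_{s>t}(b_{s-1}-b_s)q_s .$$
Multiply by $f_t$ and sum over $t$. By (5), the coefficient of every $q_s$ with $s\ge1$ vanishes. Hence
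$$\mathbb E[x_i]\le p\,a\,q_0=p\Pr[i\text{ is served and }v_i=1]. \tag{6}$$

**Few riders are served.** Let $J$ be the largest origin of a served rider, or 0 if there is none. Let $Z_j$ count the riders with origin at most $j$ and $v_i=1$. The fuel cost is at least $\beta J$, so budget balance and (6) give $\beta\,\mathbb E[J]\le p\,\mathbb E[Z_J]$.

The sequence $Z_j-\mathbb E[Z_j]$ is a martingale with final variance at most $N/4$. Doob's $L^2$ inequality gives $\mathbb E\max_j|Z_j-\mathbb E[Z_j]|\le\sqrt N$. Since $\mathbb E[Z_j]\le a\mu j$ for each fixed $j$,
$$\beta\,\mathbb E[J]\le pa\mu\,\mathbb E[J]+p\sqrt N=ar\beta\,\mathbb E[J]+p\sqrt N .$$
As $ar<1$, we get $\mathbb E[J]=O(\sqrt N)$. At most $\mu J$ riders are served, so $\mathbb E[C(\pi)]\ge pN-O(\sqrt N)$.

**The optimum.** Driving the whole road and serving everyone uses fuel $\beta(L+1)=pN/r+O(1)$. The riders' time costs
$$\sum_i\gamma_i(o_i+1)=\sum_ip(1-v_i)+O(\log L).$$
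By (5), $\mathbb E[v_i]=a+an(1-a^{1/n})$. Thus
$$\limsup_{L\to\infty}\frac{\mathbb E[\mathrm{OPT}]}{pN}\le\frac1r+1-a-an(1-a^{1/n}).$$
As $n\to\infty$ and $a\to1/r$, the right side tends to $1-(\ln r)/r=1/\rho^*$. This proves the first claim. The second follows because every DSIC, IR and BB mechanism is a Bayesian mechanism for this prior. ∎

### Proof of Theorem 4

**(a)** DSIC and IR follow from Lemma 1. The score is $P/\nu-D-F$, so the mechanism minimizes
$$H(\pi)=\frac{\bar P-P(\pi)}{\nu}+D(\pi)+F(\pi)+\sum_i\gamma_iT_i^0 .$$
Since $H\le C\le\nu H$, the ratio is at most $\nu$.

For BB, consider one group of the chosen allocation. Let $P',D',F'$ be its contributions to $P,D,F$, and let $k'\ge1$ be its number of drivers. Recall that $U_i=W^*-W^*_{-i}$.

- Sending the whole group by taxi and parking its vehicles leaves a $k$-driver allocation. So each driver gains at most $P'/\nu-D'-F'$.
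- Removing one non-driver $i$ also leaves a $k$-driver allocation. So she gains at most $p_i/\nu$.

Let $\chi=1$ if the group has a non-driver, and $\chi=0$ otherwise. Then $k'+\chi\le\nu$, and the group's total gain is at most
$$(k'+\chi)P'/\nu-k'(D'+F')\le P'-D'-F'.$$
Taxi riders gain 0, so summing over the groups proves (3).

**(b)** Fix $\rho'$ with $\max\{\rho,1\}<\rho'<k+1$. Let $L$ be large, $M=L^2$ and $\ell=kM+L$. Start from a road instance of length $\ell$, with $\beta=1/\ell$ and $\alpha+\beta=1$. Give riders $j=1,\dots,k+1$ the trips
$$o_j=(j-1)M,\qquad d_j=jM+1\quad(j<k),\qquad d_k=d_{k+1}=\ell .$$
For each $j\le k$, add a shortcut edge $o_j\to d_j$. Then $p_j=1$ for $j\le k$, $p_{k+1}=L$ and $\bar P=L+k$. Driving along the main road and serving everyone is a $k$-driver allocation within capacity 2. It has fuel cost 1 and arrival times $T_i=d_i$.

We claim that if rider $k+1$ is served, then every rider $i$ is served and has $T_i\ge d_i$. Suppose the vehicle visits $o_{j+1}=jM$, where $1\le j\le k$. The only edge into this vertex comes from $jM-1$. All edges increase the vertex label, so only rider $j$ can traverse that edge. Hence she is served, and the vehicle visits $o_j$. By induction, everyone is served and all origins are visited. Each shortcut skips an origin, so the vehicle uses none of them. This proves the claim.

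Suppose a deterministic DSIC, IR and BB mechanism guarantees ratio $\rho$. Let rider $i$ have type $g_i=L/(\rho'd_i)$ and all others type 0. For large $L$ we have $g_i\le1/L\le\gamma_{\max}$. The allocation above costs $L/\rho'+1$, so the mechanism's cost is at most $\rho(L/\rho'+1)<L$. It must therefore serve rider $k+1$. Since $T_i^0\le L$ and $d_i\ge L^2$, the claim gives
$$g_i\hat T_i(\pi^i)\ge g_i(d_i-T_i^0)\ge(L-1)/\rho'.$$
Lemma 3 now yields $(k+1)(L-1)/\rho'\le L+k$, which fails for large $L$. ∎

### Proof of Theorem 5

We use two published results.

- Given a planar graph with non-negative edge weights and $\eta>0$, a deterministic polynomial-time algorithm deletes edges carrying at most an $\eta$ fraction of the weight. Any two vertices that remain connected are at distance $O(1/\eta)$ in the original graph [Klein et al., 1993].
- Mixed integer linear programs with a fixed number of integer variables can be solved in polynomial time [Lenstra, 1983].

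**The range.** Work in the undirected graph underlying the network. Give each edge the weight $\sum p_i$, summed over the riders whose origin is within distance $2T$ of it. The total weight is at most $B\bar P$, where $B$ depends only on $\Delta$ and $T$. Apply the first result with $\eta=\varepsilon'/(BR)$, for a constant $\varepsilon'>0$ chosen below. The remaining components, or *districts*, have bounded size because the degree is bounded.

Let $\Pi'$ consist of the allocations in which no vehicle traverses a deleted edge. This range is closed and does not depend on the reports.

Take an optimal allocation. Park every vehicle that traverses a deleted edge, and move to a taxi every rider who uses such a vehicle. The result lies in $\Pi'$. Each moved rider starts within distance $2T$ of a deleted edge, and her cost rises by at most $p_i$. By (2), the total increase is at most $\eta B\bar P\le\varepsilon'\,\mathrm{OPT}$.

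By Lemmas 1 and 2, FVCG with range $\Pi'$ and menu $\mathcal L_m$ is DSIC, IR and BB with ratio at most $\rho_m(1+\varepsilon')$. This is at most $\rho^*+\varepsilon$ for suitable constants $m$ and $\varepsilon'$.

**Exact optimization.** For a fixed tariff, the score is a sum over districts. Each district has a bounded number of routes of $T$ steps. For each route, introduce integer variables counting the vehicles and the served riders that follow it. Impose three families of linear constraints:

- the vehicle counts agree with the initial locations;
- for each origin and destination, the served riders number at most the demand;
- on each edge in each step, the riders number at most $w$ times the vehicles.

Since riders may switch vehicles, every solution can be realized. Both $P$ and $F$ are linear in these variables.

For one origin and destination, let $n_t$ be the number of served riders with delay at least $t$. Let $\phi(n)$ be the sum of the $n$ smallest reports among riders with this trip. Their delay cost is at least $\sum_{t=1}^T\phi(n_t)$, with equality when longer delays go to smaller reports. The linear interpolation of $\phi$ is convex, so each term can be represented by one continuous variable and at most $N$ linear constraints.

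Lenstra's algorithm now computes $W^*$ and a maximizer. Deleting rider $i$ from the demand gives $W^*_{-i}$. ∎

### Proof of Corollary 2

The permitted allocations remain permitted after cancelling a group or removing a passenger. So the proof of Theorem 4(a) applies with the tariff $(1/2,1)$.

A group is either an owner alone or an owner $i$ with a passenger $j$. Its best route follows shortest paths along $o_i,d_i$ or along $o_i,o_j,d_j,d_i$, respectively, provided this respects the horizon and capacity. Choosing disjoint groups of maximum total score is a maximum-weight matching problem, in which a group of one is a pendant edge. The instance of Theorem 4(b) for $k=1$, with rider 1 as owner, gives the lower bound. ∎

### Proof of Theorem 6

Let rider $i$ have possible types $g_{i1}<g_{i2}<\cdots$, at most $n$ in number, with probabilities $f_{ij}>0$. Let $\eta>0$ be a sampling accuracy and put $\xi=c\,nNT\eta$, where $c$ is a sufficiently large constant. Constants depend only on $\alpha,\beta,\gamma_{\max}$.

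**Estimation.** Suppose $\mathcal A$ receives $g_{is}$ for rider $i$ and draws from the prior for the others. By sampling, compute estimates $q_{is}\in[0,1]$ of her probability of being served and $\tau_{is}\ge0$ of her expected delay. Also estimate the expected fuel cost of $\mathcal A$ under the prior, and let $\tilde F$ be this estimate plus $\xi$.

The sampled quantities are bounded by $1$, $T$ and $\beta KT$. By Hoeffding's inequality, polynomially many samples make all errors at most $\eta$ with probability at least $1-\delta$. We assume this from now on.

**Choosing a plan.** A *plan* is an array $z_{ijs}\ge0$ with $\sum_sz_{ijs}\le f_{ij}$ and $\sum_jz_{ijs}\le f_{is}$. Define
$$P(z)=\sum_{i,j,s}z_{ijs}\,p_iq_{is},\qquad D(z)=\sum_{i,j,s}z_{ijs}\,g_{ij}\tau_{is},\qquad F(z)=\tilde F .$$
Define $C(z)$ by (1), with the last term replaced by its expectation. Add an all-taxi option with $P=D=F=0$.

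Maximize the score over these options and $\mathcal L_m$, preferring the all-taxi option when the maximum is 0. This takes one linear program per tariff. Call the result $(z,\theta,\lambda)$.

The diagonal plan $z^0$, with $z^0_{ijj}=f_{ij}$, has $C(z^0)\le\mathbb E[C(\mathcal A)]+O(\xi)$. It also has $P(z^0)\le\bar P$, and (2) gives $P(z^0)\le R\,\mathbb E[F(\mathcal A)]+\eta\bar P\le R\tilde F$. These are the only properties of the comparison option used in the proof of Lemma 2. That proof therefore gives
$$F(z)\le\theta P(z),\qquad C(z)\le\rho_m\,\mathbb E[C(\mathcal A)]+O(\xi). \tag{7}$$
If the all-taxi option is chosen, the mechanism sends everyone by taxi and charges nothing, and its expected cost is $C(z)$. Assume now that a plan is chosen.

**Estimated payments.** Fix a rider and omit the index $i$. Her part of $z$ is an optimal fractional matching for the weights $(1-\theta)pq_s-g_j\tau_s$. Let $\sigma_j,\mu_s\ge0$ be optimal dual variables, so that $\sigma_j+\mu_s\ge(1-\theta)pq_s-g_j\tau_s$. Define
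$$\hat q_j=\sum_s\frac{z_{js}}{f_j}q_s,\qquad \hat y_j=\sum_s\frac{z_{js}}{f_j}\tau_s,\qquad \hat x_j=\sum_s\frac{z_{js}}{f_j}(\theta pq_s+\mu_s).$$
Dual feasibility gives $p\hat q_l-g_j\hat y_l-\hat x_l\le\sigma_j$ for all $j,l$. Complementary slackness gives equality for $l=j$. Hence
$$\sigma_j\ge\sigma_l+(g_l-g_j)\hat y_l .$$
Adding this to the same inequality with $j$ and $l$ exchanged shows that $\hat y_j$ is non-increasing in $j$. Applying it to consecutive indices gives $\sigma_j\ge\sum_{l>j}(g_l-g_{l-1})\hat y_l$. So the linear form
$$X_j(q,y)=pq_j-g_jy_j-\sum_{l>j}(g_l-g_{l-1})y_l$$
satisfies
$$X_j(\hat q,\hat y)\ge\hat x_j\ge\theta p\hat q_j. \tag{8}$$

**The allocation rule.** For each rider, choose $z'\ge0$ such that both marginals of $z+z'$ equal $f$. On report $g_j$, draw a surrogate type and a status: $g_s$ and *active* with probability $z_{js}/f_j$, or $g_s$ and *inactive* with probability $z'_{js}/f_j$. Run $\mathcal A$ on the surrogates, and move the inactive riders to taxis.

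To correct for sampling errors, apply one more step. A rider who reported $g_j$ and is served with positive delay is kept only with probability $b_j=t_j/\hat y_j$, where $t_j=\max\{\hat y_j-2j\eta,0\}$. We set $b_j=0$ if $\hat y_j=0$. Since vehicles are autonomous, none of these removals changes another route.

Under truthful reports, the surrogates are independent and follow the prior. Thus the expected fuel cost equals that of $\mathcal A$. Let $q_j^*$ and $y_j^*$ be the rider's true probability of service and expected delay when she reports $g_j$.

Before the correction, these quantities are within $\eta$ of $\hat q_j$ and $\hat y_j$. Hence $|y_j^*-t_j|\le\eta$, and $y_j^*=0$ if $t_j=0$. If $t_{j+1}>0$, then $t_j\ge t_{j+1}+2\eta$. It follows that $y_j^*$ is non-increasing.

Positive delays are at least 1, so the correction lowers the probability of service by at most $(1-b_j)(\hat y_j+\eta)\le(2n+1)\eta$. Therefore
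$$|q_j^*-\hat q_j|\le(2n+2)\eta,\qquad |y_j^*-\hat y_j|\le(2n+1)\eta. \tag{9}$$

**Payments and incentives.** On report $g_j$, charge an unbiased estimate of $X_j(q^*,y^*)$. Since $X_j$ is linear, it suffices to simulate the allocation rule once for each of the rider's types, with fresh draws for the others.

A truthful rider of type $g_j$ has expected gain $G_j=\sum_{l>j}(g_l-g_{l-1})y_l^*\ge0$. Reporting $g_{j'}$ instead gives $G_{j'}+(g_{j'}-g_j)y^*_{j'}$. This is at most $G_j$ because $y^*$ is non-increasing.

**Budget and cost.** By (7), (8) and (9), the expected revenue is at least
$$\theta P(z)-O(nNT\eta)\ge\tilde F-O(nNT\eta),$$
where the hidden constant does not depend on $c$. For large enough $c$, this covers the expected fuel cost.

By (7) and (9), the expected social cost is at most
$$C(z)+O(\xi)\le\rho_m\,\mathbb E[C(\mathcal A)]+O(\xi).$$
Every allocation costs at least $\beta$. Taking $m=\lceil12/\varepsilon\rceil$ and $\eta$ a sufficiently small constant multiple of $\varepsilon/(nNT)$ completes the proof. ∎
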